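# Thompson Sampling for Bandits with Noisy Contexts: Truncated χ²-Capacity Determines the Regret with Delayed Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed contextual bandits in which the context reaches the agent through a noise channel, and regret is measured against the Bayesian oracle. The channel, the unknown context distribution and the unknown bounded rewards are arbitrary. When the true context is revealed after each action, we determine the optimal regret for every channel, up to logarithmic factors for fixed $K$. It is the solution $\Psi$ of $\Psi^2=T\chi(\Psi)$, where $T$ is the horizon and $\chi$ is a truncated $\chi^2$-capacity of the channel. Untuned Thompson sampling attains this rate under every prior, and an unknown channel parameter costs one additional mutual-information term. When the true context is never revealed, we give a second bound for Thompson sampling that holds for every channel. For Gaussian noise and contexts in the unit ball of dimension $d=T^{\kappa}$, $0<\kappa<1$, the optimal regret is $d^{1/4}T^{3/4+o(1)}$ without the true contexts and $T^{1/2+o(1)}$ with them.

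## I. Introduction

Many sequential decisions rest on an imperfect measurement of the situation in which they are taken. A treatment follows a noisy test, and a purchase follows a forecast. In a contextual bandit (CB) with noisy contexts, the reward depends on a true context, while the agent acts on the output of a channel fed with that context. The natural benchmark is the *Bayesian oracle*, which knows all the distributions involved but sees the same noisy observation. This paper asks how the regret against that oracle depends on the channel.

*Related Works:* Our starting point is Jose and Moothedath (2024). They analyze Thompson sampling (TS) for linear rewards, a known Gaussian context distribution and a Gaussian channel with unknown offset. Their bound for unobserved true contexts requires a prior variance of order $d/T$. They obtain a smaller upper bound when true contexts arrive with a delay, prove no lower bound, and leave general distributions open.

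Other work also relies on parametric structure. Kirschner and Krause (2019) assume known context distributions and linear or kernel rewards. Kim et al. (2023) use Gaussian features and noise, and Dasarathy et al. (2026) use masked low-rank features. Guo et al. (2023) correct linear reward estimates for measurement error. Delayed contexts are the one-step case of hindsight observability (Lee et al., 2023), where the bounds depend on alphabet sizes or on the complexity of a function class.

Eldowa et al. (2024) introduced the untruncated $\chi^2$-capacity into bandit theory, for a different problem. Their channel maps the learner's chosen policy to an outcome, and their lower bounds cover particular families of channels. To our knowledge, no earlier result gives matching bounds for a general context channel. Table I summarizes the comparison.

**Table I: Regret bounds for noisy CBs.**

| Reference | Model | True context | Upper bound | Lower bound for each channel |
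|---|---|---|---|---|
| Kim et al. (2023) | Linear, Gaussian | Unobserved | $\tilde O(d\sqrt T)$ | No |
| Jose and Moothedath (2024) | Linear, Gaussian | Both | $\tilde O(d\sqrt T)$ | No |
| Lee et al. (2023) | Finite alphabets $\mathcal C,\mathcal X$ | Delayed | $\tilde O(\sqrt{\lvert\mathcal C\rvert(\lvert\mathcal X\rvert+K)T})$ | No |
| **This paper** | **Arbitrary** | **Delayed** | $\tilde O(K\Psi(T))$ | $\tilde\Omega(K\Psi(T/K))$ |

*Motivation and Problem Setting:* A sensor can often be calibrated, so a model of the channel is realistic. A parametric model of the population of contexts, and of their effect on rewards, is harder to justify. We therefore assume nothing about either beyond bounded rewards. Learning remains possible because of the noise itself. The oracle cannot separate contexts that the channel confuses, so the agent need not learn to separate them.

*Challenges and Novelty:* The information-ratio bounds of Russo and Van Roy (2016) and Neu et al. (2022) charge for the entropy of the optimal policy, or for all the information gathered about the environment. Both can be infinite here. We instead bound the regret of TS by an integral, over channel outputs, of martingales evaluated at the oracle's action. We control each martingale at a scale chosen after the whole trajectory has been seen. The importance weights then define new input distributions for the channel, which is how a capacity enters.

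For the lower bound, the obstacle is that the agent can explore on uninformative outputs and use the results on informative ones. We embed a random code in a background population that makes such exploration costly.

## II. Problem Setting

Let $\mathcal C$ and $\mathcal X$ be standard Borel spaces of true and noisy contexts. A channel $W_\gamma$ has a jointly measurable density $w_\gamma(x|c)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Integrals over $x$ are taken against $\mu$.

An *environment* is a pair $(\theta^*,\gamma^*)$. Here $\gamma^*$ is the channel parameter, and $\theta^*$ is any joint law of a context $c$ and a reward vector $R\in[0,1]^K$. Each round $t=1,\dots,T$ proceeds as follows, with fresh randomness.

1. The environment draws $(c_t,R_t)\sim\theta^*$.
2. The agent sees $\hat c_t\sim W_{\gamma^*}(\cdot|c_t)$, which is independent of $R_t$ given $c_t$.
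3. The agent picks $a_t\in[K]$ and receives $r_t=R_t(a_t)$.

In **Setting 1** (unobserved true contexts), nothing else is revealed. In **Setting 2** (delayed true contexts), the agent also sees $c_t$ at the end of the round. We write $\mathcal H_t$ for the agent's observations through round $t$. Throughout, $T\ge K\ge2$, logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants unless stated otherwise.

### A. Bayesian Cumulative Regret

For a given environment, define
$$p^*(x)=\mathbb E_{\theta^*}[w_{\gamma^*}(x|c)],\qquad g(a,x)=\mathbb E_{\theta^*}[R(a)\,w_{\gamma^*}(x|c)],\qquad f=g/p^*.$$
Thus $f(a,x)$ is the mean reward of action $a$ given $\hat c=x$. The oracle plays $\pi_{\theta^*,\gamma^*}(x)=\arg\max_a g(a,x)$, breaking ties by the smallest index.

The parameters $\theta^*$ and $\gamma^*$ are drawn independently from arbitrary priors known to the agent. The Bayesian cumulative regret is
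$$\mathcal R^T=\mathbb E\sum_{t=1}^T\Big(\max_a f(a,\hat c_t)-f(a_t,\hat c_t)\Big).$$
For a known channel $W$ and Setting $j$, the *optimal regret* is
$$\mathcal R_j^*(W)=\sup_{\text{prior}}\ \inf_{\text{algorithm}}\ \mathcal R^T.$$
This is a lower bound on the frequentist minimax regret. For finite $\mathcal C$ and $\mathcal X$ the two are equal, by randomized rounding of the rewards and the minimax theorem.

### B. Truncated χ²-Capacity

For a distribution $P$ on $\mathcal C$, let $p_P(x)=\mathbb E_{c\sim P}\,w(x|c)$ and $\ell_P(c,x)=w(x|c)/p_P(x)$. Then $\log\ell_P$ is the information density.

**Definition II.1.** For $M>0$, let
$$\chi_W(M)=\sup_P\ \mathbb E\min\{\ell_P(c,\hat c),M\},\qquad c\sim P,\quad \hat c\sim W(\cdot|c).$$
For $n\ge1$, let $\Psi_W(n)$ be the positive solution $M$ of $M^2=n\,\chi_W(M)$. For a family of channels, put $\Psi(n)=\sup_\gamma\Psi_{W_\gamma}(n)$.

The function $\chi_W(M)$ is nondecreasing and $\chi_W(M)/M$ is nonincreasing, so both are continuous. Also $\min\{1,M\}\le\chi_W(M)\le M$. Hence the solution exists and is unique, and
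$$\sqrt n\le\Psi_W(n)\le n,\qquad \Psi_W(T)\le K\,\Psi_W(T/K).\tag{1}$$
Without truncation, $\chi_W(\infty)-1$ is the $\chi^2$-capacity. Table II lists examples, which are verified in Appendix A.

**Table II: Orders of magnitude for $M\ge1$.** Constants may depend on $\beta$ in the third row and on $d$ in the fourth.

| Channel | $\chi_W(M)$ | $\Psi_W(T)$ |
|---|---|---|
| $N$ contexts, kept with probability $\epsilon$, otherwise erased | $1+\epsilon\min\{M,N\}$ | $\sqrt T+\min\{\epsilon T,\sqrt{\epsilon NT}\}$ |
| $N$ contexts, kept with probability $\epsilon\le\frac12$, otherwise redrawn uniformly | $1+\epsilon\min\{M,\epsilon N\}$ | $\sqrt T+\min\{\epsilon T,\epsilon\sqrt{NT}\}$ |
| Additive noise modulo 1 with density $(1-\beta)z^{-\beta}$, $\frac12<\beta<1$ | $M^{2-1/\beta}$ | $T^\beta$ |
| $\mathcal N(c,\sigma^2I)$, $c\in[0,1]^d$, $\sigma\le1$ | $\min\{M,\sigma^{-d}\}$ | $\min\{T,\sqrt{T\sigma^{-d}}\}$ |
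| $\mathcal N(c,I)$, $\lVert c\rVert_2\le1$, any $d$ | $1$ | $\sqrt T$ |

For fixed $\epsilon$, the first two channels both have Shannon capacity $(1+o(1))\epsilon\log N$. Their regrets nevertheless differ by a factor of order $1/\sqrt\epsilon$ when $N$ and $T$ are large.

## III. TS for CB with Unobserved True Contexts

> **Algorithm 1.** In round $t$, observe $\hat c_t$, draw $(\theta_t,\gamma_t)$ from the posterior given $(\mathcal H_{t-1},\hat c_t)$, and play $\pi_{\theta_t,\gamma_t}(\hat c_t)$.

### A. Bayesian Regret Analysis

The first lemma reduces the regret to an approximation problem. It combines the decoupling argument of Russo and Van Roy (2016) and Neu et al. (2022) with online regression, in the spirit of Foster and Rakhlin (2020).

**Lemma III.1.** Let $\mathcal F$ be a finite class of functions $[K]\times\mathcal X\to[0,1]$. Let $\tilde f$ be a random element of $\mathcal F$ that is independent of the interaction given the environment. Then Algorithm 1 satisfies
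$$(\mathcal R^T)^2\le KT\Big(2\log|\mathcal F|+\sum_{t=1}^T\mathbb E\,(\tilde f-f)^2(a_t,\hat c_t)\Big).$$

The second lemma approximates $f$ using $m$ random contexts. The idea comes from channel resolvability (Han and Verdú, 1993) and from truncation arguments for importance sampling (Chatterjee and Diaconis, 2018). Fix a finite set $\mathcal V$ of densities on $\mathcal X$, and put
$$D=K+\log|\mathcal V|,\qquad \delta=\mathbb E\min_{v\in\mathcal V}\|w_{\gamma^*}(\cdot|c_1)-v\|_1,\qquad \ell^*=\frac{w_{\gamma^*}(\hat c_1|c_1)}{p^*(\hat c_1)}.$$

**Lemma III.2.** For every integer $m\ge1$, there are $\mathcal F$ and $\tilde f$ as in Lemma III.1 such that $\log|\mathcal F|\le mD$ and, for every $t$,
$$\mathbb E\,(\tilde f-f)^2(a_t,\hat c_t)\le\frac8m\,\mathbb E\min\{\ell^*,m\}+8\delta.$$

Take $m=\lceil\Psi(T/D)\rceil$, so that $T\,\mathbb E\min\{\ell^*,m\}/m\le D\,\Psi(T/D)$. The two lemmas then give the following.

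**Theorem III.1.** If $\delta\le1/T$ and $D\le T$, then for every prior Algorithm 1 satisfies
$$\mathcal R^T\le4\sqrt{KTD\,\Psi(T/D)}.$$

### B. Gaussian Context Noise

Theorem III.1 is nearly tight for Gaussian noise in high dimension.

**Theorem III.2.** Let $W(\cdot|c)=\mathcal N(c,I_d)$, with $\mathcal C$ the unit ball of $\mathbb R^d$.

(a) For every prior, Algorithm 1 has $\mathcal R^T\lesssim\sqrt K\,(K+d\log T)^{1/4}\,T^{3/4}$.

(b) Let $K=2$ and $\epsilon\in(0,1)$. For all $T\ge T_0(\epsilon)$ and $T^\epsilon\le d\le T$, we have $\mathcal R_1^*(W)\ge d^{1/4}T^{3/4-\epsilon}$. This holds even if the reward is a known function of the true context and the action.

(c) For fixed $d$ and every prior, Algorithm 1 has $\mathcal R^T=O_d\big(K\sqrt{T\log^{d+1}T}\big)$.

Part (b) extends to any $K$ by adding actions with zero reward. In fixed dimension, part (c) shows that $\tilde O(\sqrt T)$ regret needs neither a known context distribution nor linear rewards. The proofs for this section are in Appendix C.

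## IV. TS for CB with Delayed True Contexts

> **Algorithm 2.** In round $t$, draw $(\theta_t,\gamma_t)$ from the posterior given $\mathcal H_{t-1}$, observe $\hat c_t$, and play $\pi_{\theta_t,\gamma_t}(\hat c_t)$.

### A. Information-Theoretic Bayesian Regret Bounds

Let $S_a=\{x:\pi_{\theta^*,\gamma^*}(x)=a\}$ and $\mathcal G_t=\sigma(\mathcal H_t,\gamma^*)$. Let $I_T=I(\gamma^*;(c_t,\hat c_t)_{t\le T})$, which is zero for a known channel.

**Lemma IV.1.** Under Algorithm 2, there are $\mathcal G_t$-measurable weights $\lambda_{t,a}\ge0$ with
$$\mathbb E[\lambda_{t,a}\mid\mathcal G_{t-1},c_t,\theta^*]\le2,\qquad \mathbb E[\lambda_{t,a}^2\,W_{\gamma^*}(S_a|c_t)]\le8,\tag{2}$$
such that $y_{t,a}(x)=\lambda_{t,a}\,w_{\gamma^*}(x|c_t)$ satisfies
$$\mathcal R^T\le\sum_{a=1}^K\mathbb E\int_{S_a}\sum_{t=1}^T\Big(y_{t,a}(x)-\mathbb E[y_{t,a}(x)\mid\mathcal G_{t-1}]\Big)+15\sqrt{KTI_T}.$$

For fixed $x$ and $a$, the inner sum is a martingale. Densities have no natural scale, so we need an inequality that holds at all scales simultaneously. The next lemma adapts the product bound of Cesa-Bianchi et al. (2007) for this purpose.

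**Lemma IV.2.** Let $y_1,\dots,y_T\ge0$ be integrable and adapted to $(\mathcal G_t)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\frac4T\sum_t\mathbb Ey_t$ such that, almost surely and for all $q\ge0$ at once,
$$\sum_t\big(y_t-\mathbb E[y_t\mid\mathcal G_{t-1}]\big)\le(2+4\log T)\,q+\sum_t y_t\min\{1,y_t/q\}+Z.$$
When $q=0$, the minimum is read as $1$.

Together, the two lemmas give the upper bound.

**Theorem IV.1.** For every prior, Algorithm 2 satisfies both of the following bounds.

(a) $\mathcal R^T\lesssim K\,\Psi(T)\log T+\sqrt{KTI_T}$.

(b) Let $e(x)\ge0$ be any function, possibly depending on the environment. If $L\ge\max\{1,\mathbb E\int e\}$, then
$$\mathcal R^T\lesssim\sqrt{KLT\log T}+T\,\mathbb E\!\int\big(w_{\gamma^*}(x|c_1)-e(x)\big)_++\sqrt{KTI_T}.$$

Part (b) shows that TS adapts to the actual context distribution. With $e=Lp^*$, the middle term is at most $T\,\mathbb P(\ell^*>L)$.

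Part (b) also covers the isotropic Gaussian contexts and channel of Jose and Moothedath (2024). There $I_T=\frac d2\log(1+T\sigma_\gamma^2/\sigma_n^2)$, where $\sigma_\gamma^2$ is the prior variance of the offset and $\sigma_n^2$ is the noise variance. Let $e(x)$ be the supremum of $w_{\gamma^*}(x|c)$ over a cube of side $O(\sqrt{\log T})$ that contains $c_1$ with probability $1-1/T$. For fixed dimension and variances, this gives regret $\tilde O(\sqrt{KT})$ for every bounded reward model, including the logistic model that they study only experimentally.

### B. A Matching Lower Bound

**Theorem IV.2.** For every channel $W$, there is a prior under which every algorithm in Setting 2 has
$$\mathcal R^T\gtrsim\frac{K\,\Psi_W(T/K)}{\log^2T}.$$
This holds even if the agent is told the channel and the context distribution.

Theorems IV.1(a) and IV.2, together with (1), give our main result.

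**Theorem IV.3.** For every channel $W$ and all $T\ge K\ge2$,
$$\frac{\Psi_W(T)}{\log^2T}\ \le\ \frac{K\,\Psi_W(T/K)}{\log^2T}\ \lesssim\ \mathcal R_2^*(W)\ \lesssim\ K\,\Psi_W(T)\log T.$$
Algorithm 2 attains the upper bound for every prior.

For fixed $K$, the last column of Table II is therefore the optimal regret up to logarithms. In particular, every exponent in $[\frac12,1)$ occurs.

For the channel of Theorem III.2 with $K=2$, we get $\mathcal R_2^*\lesssim\sqrt T\log T$ in every dimension. In contrast, $\mathcal R_1^*=d^{1/4}T^{3/4+o(1)}$ when $d=T^\kappa$. So delayed contexts lower the optimal regret by a polynomial factor.

The two sides of Theorem IV.3 differ in their dependence on $K$. Each side is attained, up to logarithms, by some channel.

**Proposition IV.1.**

(a) For the noiseless channel on $N$ contexts and $T\ge KN$, we have $\mathcal R_2^*\lesssim K\Psi_W(T/K)$.

(b) For every $K\ge25$, there is a finite channel with $\mathcal R_2^*\gtrsim K\Psi_W(T)/\sqrt{\log K}$ for all $T\ge K^22^K$.

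The proofs for this section are in Appendix B.

## V. Final Remarks

With delayed contexts and a fixed number of actions, one functional of the channel determines the optimal regret, and TS attains it without computing that functional. Three limitations remain. For Setting 1, we have a bound for every channel, but we have proved a matching lower bound only for Gaussian noise. The exact dependence on $K$ for a given channel is not determined. Finally, the results concern bounded rewards and exact posterior sampling, and we make no claim of computational efficiency.

## Appendix A. Preliminaries

Conditional expectations are taken through regular conditional distributions, so they are jointly measurable in $x$. We use Pinsker's inequality, the bounds $\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\|q)\le\int(p-q)^2/q$, and the following facts.

- **(F1)** If $U$ is uniform on $n$ values, any guess of $U$ based on $H$ is correct with probability at most $(I(U;H)+\log2)/\log n$. This is Fano's inequality.
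- **(F2)** For outcomes in $[0,1]$ and a finite class $\mathcal F$ of $[0,1]$-valued experts, exponential weights has cumulative square loss within $2\log|\mathcal F|$ of the best expert on every sequence (Cesa-Bianchi and Lugosi, 2006, Chapter 3).
- **(F3)** For $K$-armed bandits with rewards in $[0,1]$, some algorithm has regret $\lesssim\sqrt{KT}$ (Audibert and Bubeck, 2009). For $T\ge K$, some prior forces regret $\gtrsim\sqrt{KT}$ (Auer et al., 2002).

**Verification of Table II.**

*Row 1.* Here $\mathbb E\min\{\ell_P,M\}=1-\epsilon+\epsilon\sum_c\min\{1,MP(c)\}$, which is largest for uniform $P$.

*Row 2.* We have $\ell_P(c,x)\le1$ for $x\ne c$, and $\ell_P(c,c)\le1+2\epsilon N$. The event $\hat c=c$ has probability between $\epsilon$ and $\epsilon+1/N$. Uniform $P$ gives $\ell_P(c,c)\ge\epsilon N$.

*Row 3.* We always have $p_P\ge1-\beta$, and $p_P=1$ for uniform $P$. Hence $\chi_W(M)\asymp\int_0^1z^{-\beta}\min\{z^{-\beta},M\}\,dz$.

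*Row 4.* The upper bound follows from $\mathbb E\ell_P\le\int\sup_cw(x|c)\le(1+1/\sigma)^d$. For uniform $P$ we have $p_P\le1$, so $\ell_P\gtrsim\sigma^{-d}$ with constant probability.

*Row 5.* By Jensen's inequality, with $c,c'\sim P$ independent,
$$\mathbb E\ell_P\le\mathbb E\int\frac{w(x|c)^2}{w(x|c')}=\mathbb E\exp\|c-c'\|^2\le\exp(4).\tag{3}$$

## Appendix B. Contextual Bandits with Delayed True Contexts

### B.1 Proof of Lemma IV.1

Consider the observations of a round in the order $c_t,\hat c_t,a_t,r_t$. Given everything earlier, the laws of $c_t$ and $r_t$ involve only $\theta^*$. The law of $\hat c_t$ involves only $\gamma^*$, and that of $a_t$ involves neither. By induction the posterior remains a product, so
$$\gamma^*\ \text{is independent of}\ (\theta^*,c_t,R_t)\ \text{given}\ \mathcal H_{t-1}.\tag{4}$$
The posterior of $\gamma^*$ depends only on the pairs $(c_s,\hat c_s)$, so $I(\gamma^*;\mathcal H_T)=I_T$.

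**The weights.** Fix $t$ and $a$, and write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G_{t-1},c_t]$. Define
$$h=W_{\gamma^*}(S_a|c_t),\qquad u^+=\mathbb E'h,\qquad \bar r=\mathbb E'R_t(a),$$
$$u=\int\mathbb P(x\in S_a\mid\mathcal G_{t-1})\,w_{\gamma^*}(x|c_t),\qquad \bar u=\mathbb E[u\mid\mathcal H_{t-1},c_t],$$
$$p=\int\mathbb P(x\in S_a\mid\mathcal H_{t-1})\,w_{\gamma^*}(x|c_t).$$
By (4), $\bar r$ is a function of $(\mathcal H_{t-1},c_t)$. By the definition of Algorithm 2,
$$p=\mathbb P(a_t=a\mid\mathcal G_{t-1},c_t,\theta^*,R_t).$$
Let $B=\{u^+>2u\}\cup\{p\le\bar u/2\}$, and set
$$\lambda=2\ \text{ on }B,\qquad \lambda=\frac{\mathbf 1\{a_t=a\}\,r_t}{p}\ \text{ on }B^c.$$

Given $(\mathcal G_{t-1},c_t,\theta^*,R_t)$, the mean of $\lambda$ is $2$ on $B$ and $R_t(a)$ on $B^c$. This proves the first part of (2).

Almost surely $u=0$ whenever $\bar u=0$, and we read $0/0$ as $0$. Then $\mathbb E[u/\bar u]\le1$. On $B^c$ we have $\mathbb E'[\lambda^2h]\le u^+/p\le4u/\bar u$. On $B$ we have $\lambda^2h\le4$. This proves the second part of (2).

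**The regret.** By Fubini's theorem and the tower property,
$$\mathbb E\int_{S_a}\big(y_{t,a}-\mathbb E[y_{t,a}\mid\mathcal G_{t-1}]\big)=\mathbb E[(h-u)\lambda].\tag{5}$$
We claim that
$$\mathbb E'[hR_t(a)]-u\bar r\ \le\ \mathbb E'[(h-u)\lambda]+2u\,\mathbf 1\{p\le\bar u/2\}.\tag{6}$$
On $B^c$ the two sides are equal. On $B$ the left side is at most $u^+$. If $u^+>2u$, the right side is at least $2(u^+-u)\ge u^+$. If $p\le\bar u/2$, the right side equals $2u^+$. This proves (6).

In round $t$, action $a$ earns $\mathbb E[hR_t(a)]$ for the oracle and $\mathbb E[p\bar r]$ for the agent. Also $\mathbb E[u\bar r]=\mathbb E[\bar u\bar r]$. Restoring the index $a$, the regret of round $t$ is therefore at most the sum over $a$ of (5), plus
$$\xi_t=\sum_a\mathbb E\Big[|\bar u_a-p_a|+2u_a\mathbf 1\{p_a\le\bar u_a/2\}\Big].$$

**The cost of the unknown channel.** Both $(p_a)$ and $(\bar u_a)$ are probability vectors. Let $H_t^2=\sum_a(\sqrt{p_a}-\sqrt{\bar u_a})^2$. Then $\sum_a|\bar u_a-p_a|\le2H_t$.

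If $p_a\le\bar u_a/2$, then $\sqrt{\bar u_a}\le4|\sqrt{\bar u_a}-\sqrt{p_a}|$. Cauchy–Schwarz and $u_a\le1$ give
$$\sum_a\mathbb E\big[u_a\mathbf 1\{p_a\le\bar u_a/2\}\big]\le4\Big(\sum_a\mathbb E\frac{u_a^2}{\bar u_a}\Big)^{1/2}(\mathbb EH_t^2)^{1/2}\le4\sqrt{K\,\mathbb EH_t^2}.$$
Hence $\xi_t\le10\sqrt{K\,\mathbb EH_t^2}$.

Let $(\theta',\gamma')$ be a fresh posterior sample. The vector $(p_a)$ is the law of $\pi_{\theta',\gamma'}(x)$ for $x\sim W_{\gamma^*}(\cdot|c_t)$. By (4), $(\bar u_a)$ is the law of the same quantity for $x\sim W_{\gamma'}(\cdot|c_t)$. Let $\bar w$ be the posterior mean of $w_{\gamma}(\cdot|c_t)$.

For i.i.d. $X,X'$ and any constant $b$, we have $\mathbb E(X-X')^2\le2\mathbb E(X-b)^2$. Together with data processing, this gives
$$\mathbb EH_t^2\le\mathbb E\!\int(\sqrt{w_{\gamma^*}}-\sqrt{w_{\gamma'}})^2\le2\,\mathbb E\!\int(\sqrt{w_{\gamma^*}}-\sqrt{\bar w})^2\le2I(\gamma^*;\hat c_t\mid\mathcal H_{t-1},c_t).$$
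By the chain rule and Cauchy–Schwarz, $\sum_t\xi_t\le10\sqrt{2KTI_T}\le15\sqrt{KTI_T}$. ∎

### B.2 Proof of Lemma IV.2

Write $m_t=\mathbb E[y_t\mid\mathcal G_{t-1}]$. For $s\le T$ with $y_s>0$ and $j\in\mathbb Z$, let $v=2^jy_s$ and
$$E_{s,j}=\prod_{t>s}(1+y_t/v)\exp(-m_t/v).$$
Set $E_{s,j}=1$ if $y_s=0$. Since $v$ is $\mathcal G_s$-measurable, each factor has conditional mean at most $1$. Hence $\mathbb E[E_{s,j}\mid\mathcal G_s]\le1$. Put
$$Z=T^{-2}\sum_s\ \sum_{j:\,2^j<2T}2^jy_sE_{s,j}.$$
The coefficients $2^j$ sum to at most $4T$, which gives the bound on $\mathbb EZ$.

The claimed inequality is immediate if $q=0$, or if $y_t<q/T$ for all $t$. Otherwise, let $s$ be the first index with $y_s\ge q/T$. Choose $j$ with $v=2^jy_s\in[q,2q)$, so that $2^j<2T$.

The terms $t<s$ contribute at most $q$. The term $t=s$ contributes at most $y_s\le q+y_s\min\{1,y_s/q\}$. For the remaining terms, $z-\log(1+z)\le\min\{z,z^2\}$ gives
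$$\sum_{t>s}(y_t-m_t)\le v\log E_{s,j}+\sum_{t>s}y_t\min\{1,y_t/q\}.$$
Finally, $v\log E_{s,j}\le v(2\log T+E_{s,j}/T^2)\le4q\log T+Z$. ∎

### B.3 Proof of Theorem IV.1

Fix $M>0$ and write $w_t(x)=w_{\gamma^*}(x|c_t)$. For each $x$ and $a$, apply Lemma IV.2 to $(y_{t,a}(x))_t$ at the random scale
$$q_a(x)=\frac MT\sum_t\lambda_{t,a}^2\,w_t(x).$$
By (2), $\mathbb E\int_{S_a}q_a\le8M$, and the terms $Z$ have expected integral at most $8$. Let $V_a=\sum_ty_{t,a}\min\{1,y_{t,a}/q_a\}$. Lemma IV.1 gives
$$\mathcal R^T\le8KM(2+4\log T)+8K+\sum_a\mathbb E\int_{S_a}V_a+15\sqrt{KTI_T}.\tag{7}$$

**Part (a).** Take $M=\Psi(T)$, so that $\chi_{W_\gamma}(M)/M\le M/T$ for every $\gamma$. Fix $a$ and drop it from the notation.

Rounds with $\lambda_t\le1/T$ contribute at most $1$ to $\int_SV$. Rounds with $\lambda_t>T$ contribute at most $T^{-1}\sum_t\lambda_t^2W_{\gamma^*}(S|c_t)$, whose mean is at most $8$.

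Split the other rounds into $O(\log T)$ classes of the form $\mathcal I=\{t:b\le\lambda_t<2b\}$. Consider a class of size $n\ge1$, and let $Q$ be the empirical distribution of $(c_t)_{t\in\mathcal I}$. Then $q\ge(M/T)\,b^2n\,p_Q$. So for $t\in\mathcal I$,
$$\frac{y_t(x)}{q(x)}\le\frac{2T}{bn}\cdot\frac{\ell_Q(c_t,x)}M.$$
Use $\min\{1,\alpha z\}\le(1+\alpha)\min\{1,z\}$. The class then contributes at most
$$2bn\Big(1+\frac{2T}{bn}\Big)\frac{\chi_{W_{\gamma^*}}(M)}M\le\Big(2\sum_{t\in\mathcal I}\lambda_t+4T\Big)\frac MT.$$
This bound holds on every trajectory, so it does not matter that $Q$ is random. Summing over classes and using $\mathbb E\lambda_t\le2$ gives $\mathbb E\int_SV\lesssim M\log T$. Substituting into (7) proves (a).

**Part (b).** We have
$$y_{t,a}\min\{1,y_{t,a}/q_a\}\le\lambda_{t,a}(w_t-e)_++e\,\lambda_{t,a}^2w_t/q_a.$$
Hence $V_a\le\sum_t\lambda_{t,a}(w_t-e)_++(T/M)\,e$. The sets $S_a$ partition $\mathcal X$, so the first part of (2) gives
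$$\sum_a\mathbb E\int_{S_a}V_a\le2T\,\mathbb E\!\int(w_1-e)_++\frac{TL}M.$$
Take $M=\sqrt{LT/(K\log T)}$ in (7). ∎

### B.4 Proof of Theorem IV.2

Let $M=\Psi_W(T/K)$ and $A=\chi_W(M)$, so that $TA=KM^2$. If $A\le150\log^2T$, then $KM\lesssim\sqrt{KT}\log T$, and (F3) with a constant context proves the claim. Assume from now on that $A>150\log^2T$.

**Step 1: A homogeneous input distribution.** Choose $P$ with $\mathbb E\min\{\ell_P,M\}\ge A/2$. Since $M\le T$,
$$\mathbb E\min\{\ell_P,M\}=\int_0^M\mathbb P(\ell_P\ge u)\,du\le1+\log T\sup_{1\le u\le M}u\,\mathbb P(\ell_P\ge u).$$
So there is $u\in[1,M]$ for which $F=\mathbb P(\ell_P\ge u)$ satisfies $uF\ge A/(5\log T)\ge2$. In particular, $2/F\le T$.

Let $F(c)$ be the $W(\cdot|c)$-probability of $\{x:w(x|c)\ge u\,p_P(x)\}$. Then
$$F=\int_0^1P(F(c)\ge\sigma)\,d\sigma\le\frac F2+\log T\,\sup_\sigma\sigma P(F(c)\ge\sigma).$$
So there is $\sigma\in(0,1]$ for which $\beta=P(F(c)\ge\sigma)$ satisfies $\beta\sigma\ge F/(3\log T)$.

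Let $Q$ be $P$ conditioned on $\{F(c)\ge\sigma\}$, and write $p=p_Q$. Then $\beta p\le p_P$. Also $\beta u\sigma\ge A/(15\log^2T)\ge10$. The integer $m=\lfloor\beta u/10\rfloor$ therefore satisfies
$$1\le m\le M,\qquad m\sigma\ge\frac A{300\log^2T},\tag{8}$$
and, for $Q$-almost every $c$,
$$W\big(\{x:w(x|c)\ge10\,m\,p(x)\}\,\big|\,c\big)\ge\sigma.\tag{9}$$

**Step 2: The prior.** Draw codewords $z_1,\dots,z_m$ independently from $Q$ and reveal them to the agent. Write $w_i=w(\cdot|z_i)$ and $\bar w=\frac1m\sum_iw_i$.

Each round has a label $J_t$. With probability $\frac12$, $J_t=0$ and $c_t\sim Q$. Otherwise $J_t$ is uniform on $[m]$ and $c_t=z_{J_t}$. We reveal $J_t$ together with $c_t$, which can only help the agent.

Draw hidden parameters $b_1,\dots,b_m$ independently. Each equals $1$ with probability $\frac12$ and is otherwise uniform on $\{2,\dots,K\}$. Let $\Delta=m/(1000M)$. Rewards are Bernoulli, and action $1$ always has mean $\frac12$. An action $a\ge2$ has mean

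- $\frac12-3\Delta$ if $J_t=0$;
- $\frac12+\Delta$ if $J_t=i\ge1$ and $b_i=a$;
- $\frac12-\Delta$ otherwise.

Thus, for $a\ge2$,
$$g(a,x)-g(1,x)=\frac\Delta{2m}\Big(\sum_i\pm w_i(x)-3m\,p(x)\Big),\tag{10}$$
where the $i$th sign is positive exactly when $b_i=a$. Fix an algorithm. We may assume that its regret $\mathcal R$ is at most $KM$.

**Step 3: Few pulls are informative.** Let $N$ be the expected number of rounds with $J_t\ne0$ and $a_t\ne1$. On the event $J_t\ne0$, the output has sub-density $\bar w/2$. Where $\bar w\le2p$, (10) gives $g(1,x)-g(a,x)\ge\Delta\bar w/4$. Therefore
$$N\le\frac{2\mathcal R}\Delta+\frac T2\,\mathbb E\int\bar w\,\mathbf 1\{\bar w>2p\}.$$

Fix $x$ with $0<p(x)<\infty$. Other $x$ contribute nothing. The variables $\ell_i=w_i(x)/p(x)$ are i.i.d. with mean $1$. Write $\bar w/p=L'+L''$, where $L'=\frac1m\sum_i\ell_i\mathbf 1\{\ell_i\le m\}$. Either $L''=0$ or $L''>1$, and in both cases
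$$(L'+L'')\,\mathbf 1\{L'+L''>2\}\le3L''+3(L'-1)_+^2.$$
Since $\mathbb EL'\le1$, we have $\mathbb E(L'-1)_+^2\le\operatorname{Var}L'$. The right side thus has mean at most $\frac3m\mathbb E[\ell_1\min\{\ell_1,m\}]$. Integrating against $p$ gives at most $3\chi_W(m)/m\le3A/m$. Hence
$$N\le\frac{2KM}\Delta+\frac{3KM^2}{2m}.\tag{11}$$

**Step 4: Small regret requires knowing the $b_i$.** Define
$$E_i=\{w_i\ge10mp\},\qquad D_i=E_i\cap\Big\{p>0,\ \sum_{j\ne i}w_j\le2mp\Big\}.$$
The sets $D_i$ are disjoint. On $D_i$, the terms in the bracket of (10) other than $\pm w_i$ sum to a value in $[-w_i/2,0]$. So on $D_i$ the action $b_i$ is optimal, and every other action has a value of $g$ smaller by at least $\Delta w_i/(4m)$.

Put $s_i=\sigma W(D_i|z_i)/W(E_i|z_i)$. By (9), $s_i\le\min\{\sigma,W(D_i|z_i)\}$. Markov's inequality over the other codewords gives $\mathbb Es_i\ge\sigma/2$.

Now fix the codewords. Let $\mathbb P_{i,a}$ be the law of the whole history given $b_i=a$. Let $\tau_i$ be the average over $a\ge2$ of $\mathrm{TV}(\mathbb P_{i,1},\mathbb P_{i,a})$. Any guess $\hat b$ of $b_i$ based on the history errs with probability at least
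$$\frac12\,\mathbb P_{i,1}(\hat b\ne1)+\frac1{2(K-1)}\sum_{a\ge2}\mathbb P_{i,a}(\hat b=1)\ \ge\ \frac{1-\tau_i}2.$$
Apply this to the action that the agent would take in round $t$ at an independent $x$, drawn from $W(\cdot|z_i)$ conditioned on $D_i$. Summing over $t$ and $i$ gives
$$\mathcal R\ge\frac{T\Delta}{8m}\sum_i\mathbb E[s_i(1-\tau_i)]\ge\frac{T\Delta\sigma}8\Big(\frac12-\bar\tau\Big),\qquad\bar\tau=\frac1m\sum_i\mathbb E\tau_i.\tag{12}$$

Let $N_{i,a}$ count the rounds with $J_t=i$ and $a_t=a$. The divergence between Bernoulli laws with means $\frac12-\Delta$ and $\frac12+\Delta$ is at most $9\Delta^2$. The chain rule, with convexity over the other $b_j$, gives for fixed codewords
$$D_{\rm KL}(\mathbb P_{i,1}\|\mathbb P_{i,a})\le9\Delta^2\,\mathbb E[N_{i,a}\mid b_i=1]\le18\Delta^2\,\mathbb EN_{i,a}.$$
By Pinsker's inequality, Jensen's inequality and (11),
$$\bar\tau^2\le\frac{18\Delta^2N}{Km}\le\frac{36\Delta M}m+\frac{27\Delta^2M^2}{m^2}<\frac1{16}.$$
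Now (12) and (8) give
$$\mathcal R\ge\frac{T\Delta\sigma}{32}\gtrsim\frac{TA}{M\log^2T}=\frac{KM}{\log^2T}.\qquad∎$$

### B.5 Proof of Proposition IV.1

**Part (a).** Here $\chi_W(M)=\min\{M,N\}$, so $K\Psi_W(T/K)=\sqrt{KNT}$. Run the algorithm of (F3), with the doubling trick, separately on each context.

**Part (b).** Let $k=K-1$, $\mathcal C=\{0,1\}^k$ and $N=2^k$. Label the actions $0,\dots,k$. The channel first picks $a\in[k]$ uniformly.

- If $c_a=0$, it outputs $(a,y)$ with $y$ uniform on $\mathcal C$.
- If $c_a=1$, it outputs $(a,c)$ with probability $1/k$, and an erasure otherwise.

*The capacity.* Fix $P$ and let $\rho_a=P(c_a=0)$. The erasure contributes at most $1$ to $\mathbb E\ell_P$. So do all transitions with $c_a=0$ together. The remaining transitions contribute at most
$$\frac1{k^2}\sum_a\ \sum_{y:P(y)>0}\min\Big\{1,\frac{NP(y)}{k\rho_a}\Big\}.$$
Let $n=\lceil N/k\rceil$, and let $\tau$ be the $n$th largest value of $P$. If $\tau=0$, each inner sum is at most $n$.

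Otherwise let $Z=\sum_y\min\{P(y),\tau\}$. The distribution $\min\{P,\tau\}/Z$ has atoms at most $1/n$, so its entropy is at least $\log(N/k)$. By subadditivity of entropy, it gives $\{y_a=0\}$ probability below $\frac14$ for at most $8\log k$ coordinates $a$. For these coordinates the inner sum is at most $N$. For all others, $\rho_a\ge Z/4$ and the inner sum is at most $n+4N/k$.

Hence $\chi_W(\infty)\lesssim Nk^{-2}\log k$, and $K\Psi_W(T)\lesssim\sqrt{NT\log K}$.

*The regret.* Let contexts be uniform and rewards Bernoulli. Action $0$ has mean $\frac12$. Action $a\ge1$ has mean $\frac12+\frac1{2k}$ if $c_a=0$, and $\frac14+b_{c,a}\Delta$ if $c_a=1$. The $kN/2$ signs $b_{c,a}$ are independent and uniform, and $\Delta\le\frac18$.

At $x=(a,y)$ with $y_a=1$, direct computation gives $g(a,x)-g(0,x)=b_{y,a}\Delta/(Nk^2)$.

At any output not of the form $(a,\cdot)$, the posterior probability of $c_a=1$ is at least $\frac13$. Playing $a$ there loses at least $\frac1{24}-\frac1{2k}\ge\frac1{48}$. So the expected number of pulls whose reward depends on a sign is at most $48\mathcal R+T/k$.

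The testing argument of Step 4 in Appendix B.4, applied to each sign, gives
$$\mathcal R\ge\frac{T\Delta}{4k}(1-\bar\tau),\qquad\bar\tau^2\lesssim\frac{\Delta^2(\mathcal R+T/k)}{kN}.$$
We may assume $\mathcal R\le\sqrt{NT}$, which is at most $T/k$. Let $\Delta$ be a small constant multiple of $k\sqrt{N/T}$. Then $\bar\tau\le\frac12$, and so $\mathcal R\gtrsim\sqrt{NT}$. ∎

## Appendix C. Contextual Bandits with Unobserved True Contexts

### C.1 Proof of Lemma III.1

Condition on $(\mathcal H_{t-1},\hat c_t)$ and write $f_a=f(a,\hat c_t)$. The oracle's action $a^*$ and the agent's action $a_t$ have the same conditional law $\alpha$. Moreover, $a_t$ is conditionally independent of the environment. The conditional regret is therefore
$$\sum_a\mathbb E\big[\mathbf 1\{a^*=a\}(f_a-\mathbb Ef_a)\big]\le\sum_a\sqrt{\alpha_a\operatorname{Var}f_a}\le\sqrt{K\,\mathbb E(f_{a_t}-\hat r_t)^2},$$
for any prediction $\hat r_t$ that is a function of $(\mathcal H_{t-1},\hat c_t,a_t)$.

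Take $\hat r_t$ from (F2). Given the environment, $\tilde f$ and $(\mathcal H_{t-1},\hat c_t,a_t)$, the reward $r_t$ has mean $f(a_t,\hat c_t)$. Taking expectations in (F2) thus gives
$$\sum_t\mathbb E(\hat r_t-f(a_t,\hat c_t))^2\le2\log|\mathcal F|+\sum_t\mathbb E(\tilde f-f)^2(a_t,\hat c_t).$$
Cauchy–Schwarz over the rounds completes the proof. ∎

### C.2 Proof of Lemma III.2

Let $\mathcal F$ consist of the functions
$$(a,x)\mapsto\frac{\sum_{i=1}^mb_i(a)v_i(x)}{\sum_{i=1}^mv_i(x)},\qquad v_i\in\mathcal V,\quad b_i\in\{0,1\}^K,$$
with $0/0=0$. Then $\log|\mathcal F|\le mD$.

Given the environment, draw $m$ fresh pairs $(z_i,R_i')\sim\theta^*$. Let $b_i(a)$ be Bernoulli with mean $R'_i(a)$. Let $v_i\in\mathcal V$ be nearest to $w_{\gamma^*}(\cdot|z_i)$ in $L^1$. These choices define $\tilde f$.

Fix the environment, an action $a$, and $x$ with $0<p^*(x)<\infty$. Put
$$\ell_i=\frac{w_{\gamma^*}(x|z_i)}{p^*(x)},\qquad\tilde\ell_i=\frac{v_i(x)}{p^*(x)},\qquad\ell_i'=\ell_i\mathbf 1\{\ell_i\le m\}.$$
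Let $U=\frac1m\sum_i\tilde\ell_i(b_i-f)$ and $L=\frac1m\sum_i\tilde\ell_i$. Then $\tilde f-f=U+(\tilde f-f)(1-L)$, so $|\tilde f-f|\le|U|+|L-1|$.

Let $U'$ and $L'$ be the same averages with $\ell_i'$ in place of $\tilde\ell_i$, centered at their means. Let $\zeta=\frac1m\sum_i(|\tilde\ell_i-\ell_i|+\ell_i-\ell_i')$. Since $\mathbb E[\ell_i(b_i-f)]=0$ and $\mathbb E\ell_i=1$,
$$|\tilde f-f|\le|U'|+|L'|+2(\zeta+\mathbb E\zeta).$$
If $0\le z\le\min\{1,s+s'\}$ with $s,s'\ge0$, then $z^2\le s^2+2s'$. Hence
$$\mathbb E(\tilde f-f)^2\le\frac4m\,\mathbb E[(\ell_1')^2]+8\,\mathbb E\zeta\le\frac8m\,\mathbb E[\ell_1\min\{\ell_1,m\}]+8\,\mathbb E|\tilde\ell_1-\ell_1|.$$
The right side does not depend on $a$. Integrate it against $p^*$ and average over the prior. ∎

### C.3 Proof of Theorem III.2

Let $\varphi$ be the standard Gaussian density, and let $X\sim\varphi$.

**Part (a).** A $1/T$-net of the unit ball has at most $(3T)^d$ points. By Pinsker's inequality, it gives $\delta\le1/T$ with $D\le K+d\log(3T)$. By (3), $\Psi_W(n)\lesssim\sqrt n$. Apply Theorem III.1 if $D\le T$, and use $\mathcal R^T\le T$ otherwise.

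**Part (b).** We hide distributions with matching moments along nearly orthogonal directions, a device used by Diakonikolas et al. (2017). Constants in this part may depend on $\epsilon$.

*A one-dimensional building block.* Fix an odd $k\ge4/\epsilon$. Let $J$ be uniform on $\{0,\dots,2k-1\}$, and put $z=\cos(\pi J/k)$ and $s=(-1)^J$. Summing over roots of unity gives
$$\mathbb Ez=0,\qquad\mathbb E[sz^j]=0\ \ (0\le j<k),\qquad\mathbb E[sz^k]=2^{1-k}.$$
Let $\psi(y)=\mathbb E[s\exp(zy-z^2/2)]$. For unit vectors $u,v$,
$$\mathbb E\big[\psi(u^\top X)\psi(v^\top X)\big]=\sum_{j\ge k}\frac{(\mathbb E[sz^j])^2(u^\top v)^j}{j!}.\tag{13}$$
This is at most $|u^\top v|^k$ in absolute value. It is positive for $u=v$, so $\nu=\mathbb E|\psi(X_1)|$ is a positive constant.

*The prior.* Put
$$\eta=T^{-1/k},\qquad n=\lfloor\exp(d\eta^2/8)\rfloor,\qquad m=\big\lceil(10/\nu)\sqrt{T/\log n}\,\big\rceil.$$
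Since $d\eta^2\ge T^{\epsilon/2}$, we have $m<n$ for large $T$. Two independent uniform unit vectors satisfy $\mathbb P(|u^\top v|>\eta)\le2\exp(-d\eta^2/2)$. By a union bound, there are $mn$ unit vectors with all pairwise $|u^\top v|\le\eta$. Split them into $m$ blocks of size $n$.

The hidden parameter is $u=(u_1,\dots,u_m)$, with each $u_i$ drawn independently and uniformly from block $i$. Fix signs $\zeta_1,\dots,\zeta_m$, to be chosen below. In each round, draw $i$ uniformly from $[m]$ and draw $(z,s)$ as above. The context is $c=zu_i$. With $Y=\zeta_is$, the two actions pay $(1+Y)/2$ and $(1-Y)/2$.

Because $k$ is odd, $z\ne0$. So $c$ determines its block and the value of $z$, and hence determines $Y$.

*The oracle.* We have $g(1,x)-g(2,x)=\varphi(x)G(x)$, where $G(x)=\frac1m\sum_i\zeta_i\psi(u_i^\top x)$. Let $\bar G_t=\mathbb E[G\mid\mathcal H_{t-1}]$. The regret of round $t$ is at least
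$$\tfrac12\big(\mathbb E|G(X)|-\mathbb E|\bar G_t(X)|\big).\tag{14}$$
For uniformly random signs, Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|\sum_i\zeta_ix_i|\ge\sum_i|x_i|/\sqrt{2m}$. So we can fix the signs to satisfy $\mathbb E|G(X)|\ge\nu/\sqrt{2m}$.

*The agent.* Given $u$, the pairs $(\hat c_t,Y_t)$ are i.i.d. Their density relative to $\varphi\times\mathrm{Unif}\{\pm1\}$ is $\frac1m\sum_iF_i$, where
$$F_i(x,y)=\mathbb E_{z,s}\big[(1+y\zeta_is)\exp(z\,u_i^\top x-z^2/2)\big].$$
The weight $1+y\zeta_is$ defines a probability law under which $z$ has mean zero. Jensen's inequality gives $F_i\ge\exp(-1/2)$. Also $\mathbb E_XF_i^2\le\exp(1)$, since $|z|\le1$.

The $F_i$ are independent under the prior. Bounding the KL divergence to the mixture law by the $\chi^2$ divergence gives $I(u;\hat c_1,Y_1)\le\exp(3/2)/m\le5/m$. The history is a function of these pairs and the agent's own randomness. Since the $u_i$ are independent,
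$$\sum_iI(u_i;\mathcal H_{t-1})\le I(u;\mathcal H_{t-1})\le5T/m.$$

Let $u'$ be a fresh posterior sample, and let $G'$ be the corresponding function. Then $\mathbb E\bar G_t(X)^2=\mathbb E[G(X)G'(X)]$. By (13) and (F1),
$$m\,\mathbb E\bar G_t(X)^2\le\frac1m\sum_i\mathbb P(u_i=u_i')+m\eta^k\le\frac{5T/m^2+\log2}{\log n}+\frac mT\le\frac{\nu^2}{20}+o(1).$$
For large $T$ this is at most $\nu^2/8$, so (14) is at least $\nu/(4\sqrt{2m})$. Summing over rounds,
$$\mathcal R^T\gtrsim T^{3/4}(\log n)^{1/4}\gtrsim d^{1/4}\,T^{3/4-1/(2k)}.$$
This exceeds $d^{1/4}T^{3/4-\epsilon}$ for large $T$.

**Part (c).** We use polynomial approximation, as in Ghosal and van der Vaart (2001). Let $B=1+\sqrt d+\sqrt{2\log T}$, so that $\mathbb P(\|\hat c_t\|>B)\le1/T$.

Each of $g(a,\cdot)/\varphi$ and $p^*/\varphi$ is a power series $\sum_\alpha m_\alpha x^\alpha/\alpha!$ with $|m_\alpha|\le1$. On $\|x\|\le B$, we have $p^*/\varphi\ge\exp(-B-\frac12)$.

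Truncate each series at degree $j$, and round each $m_\alpha$ to a multiple of $2^{-j}$. On $\|x\|\le B$ this changes each series by at most $2^{1-j}\exp(2\sqrt dB)$. For some $j=O_d(\log T)$, the change is below $\exp(-B-\frac12)/(4T)$. The resulting ratios, clipped to $[0,1]$, are then within $1/T$ of $f$ on that ball.

These ratios form a class with $\log|\mathcal F|=O_d(K\log^{d+1}T)$, and Lemma III.1 gives the claim. ∎
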